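# The Cost of Dimension in Almost Linear Time Density Level Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Esfandiari, Mirrokni, and Zhong (AAAI'21) estimate a density level set in $\mathbb R^D$, together with its clusters, in $\widetilde O(nD)$ time. Their guarantee, like those for DBSCAN and robust single linkage, needs a sample size exponential in $D$. We determine how much of this dependence is necessary. Let $1/N$ be the mass of a ball at the target resolution and density level. We give an $\widetilde O(nD)$ time algorithm that works for every density and needs about $Ne^{O(\Lambda)}$ samples, where
$$\Lambda=\min\Big\{D,\ \min_{t\in\mathbb N}\ t\big(\ln(1+D/t)+N^{1/t}\big)\Big\}.$$
The sample size is polynomial in $D$ when $N$ is polylogarithmic in $D$, and it is $D^{O(\log D/\log\log D)}$ when $N$ is polynomial in $D$. We prove a matching statistical query lower bound $Ne^{\Omega(\Lambda)}$ for all $N$ above a fixed power of $\log D$. Without a limit on computation, $\widetilde O(ND)$ samples suffice.

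## Introduction

In density-based clustering, the clusters of a density $f$ on $\mathbb R^D$ are the connected components of a level set $\{f\ge\lambda\}$. The standard algorithm is DBSCAN (Ester et al. 1996). It keeps the sample points that have many neighbors and links those that are close. In fixed dimension it estimates the level set at a near-optimal rate (Jiang 2017; Jang and Jiang 2019).

Approximate DBSCAN can be run in time linear in the sample size $n$, with a factor exponential in $D$ (Gan and Tao 2017). Esfandiari, Mirrokni, and Zhong (2021) set out to remove that factor, and obtained time $\widetilde O(nD)$ by counting points in grid cells. However, the factor returns in their sample size, because a cell is exponentially smaller than a ball of the same diameter. This leaves open whether the time and the sample size can both avoid an exponential dependence on the dimension.

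To make the question precise, fix a resolution $\sigma$, let $v_D$ be the volume of the unit ball, and put
$$N=\frac1{\lambda v_D\sigma^D}.$$
One sample in $N$ falls into a given ball of radius $\sigma$ on which $f=\lambda$. Suppose we wish to tell the level $\lambda$ from the level $(1-\gamma)\lambda$. By uniform convergence, $\widetilde O(ND/\gamma^2)$ samples do this for all balls of radius $\sigma$ at once. To use this fact, one has to search over all centers in $\mathbb R^D$. The best guarantee we know for a polynomial time algorithm on general densities is that of robust single linkage, which needs $\widetilde O(2^DND/\gamma^2)$ samples (Chaudhuri and Dasgupta 2010; Chaudhuri et al. 2014).

The factor $2^D$ can be the whole cost, since $N$ need not be large. For example, blur the uniform distribution on a curve of length $\ell\ge1$ by standard Gaussian noise, and mix it with an equal amount of arbitrary clutter. The tube of radius $\sigma=\sqrt D$ around the curve lies in a level set with $N=O(\ell D)$.

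Our main result is that, for fixed $\gamma$, the cost of level set estimation is $Ne^{\Theta(\Lambda)}$ up to powers of $\log N$, with $\Lambda$ as in the abstract. It has two parts.

- With $Ne^{O(\Lambda)}$ samples, the level set, its components and the labels of the sample points can be found in $\widetilde O(nD)$ time (Theorem 11). Nothing is assumed about $f$. A version for the whole cluster tree follows (Corollary 13).
- For a constant $c>0$, a statistical query algorithm with the accuracy of $Ne^{c\Lambda}$ samples needs $N\exp(\Omega(\Lambda+D^{0.9}))$ queries, even to decide whether a cluster exists (Theorem 17). This holds for $N\ge(\ln D)^{200}$. Low-degree tests fail at the same sample size (Theorem 18).

| $N$ | Previous bound | This paper |
|---|---|---|
| $(\log D)^{O(1)}$ | $2^{O(D)}$ | $D^{O(1)}$ |
| $D^{\Theta(1)}$ | $2^{O(D)}$ | $D^{\Theta(\log D/\log\log D)}$ |
| $\exp(D^a)$, $0<a<1$ | $2^{O(D)}$ | $N^{\Theta(\log D/\log\log D)}$ |
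| at least $2^D$ | $N2^{O(D)}$ | $N2^{\Theta(D)}$ |

Table 1: The cost for fixed $\gamma$, omitting powers of $\log N$. The lower bounds concern the larger of the sample size and the number of statistical queries.

The algorithm has two components. The first moves sample points toward the centers of dense balls. This is needed because, in high dimension, almost all samples from a ball lie near its boundary. Using moments of order $O(t)$, one weighted average locates a center up to squared error $R^2=O(tN^{1/t})$, in units where $\sigma^2=D$. The second component counts points in a slightly smaller ball around each estimated center. The smaller radius absorbs the error and costs a factor $e^{O(R^2)}$ in samples. The exponent $\Lambda$ balances these two costs.

The first component solves an instance of list-decodable mean estimation (Charikar, Steinhardt, and Valiant 2017). Tradeoffs of this kind between degree and error are known (Kothari and Steinhardt 2017; Diakonikolas, Kane, and Stewart 2018). We use the filtering method of Diakonikolas et al. (2016), applied to differences of samples as in Diakonikolas et al. (2022). We replace the clique-finding step of the latter paper by a single mean shift step (Fukunaga and Hostetler 1975).

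The closest use of list decoding that we know is by Gao et al. (2025). They find confidence sets whose volume is within a factor $\exp(D^{1/2+o(1)})$ of that of the best ball. A level set estimate must instead certify density within a factor $1-\gamma$. Balakrishnan et al. (2013) avoid dependence on the ambient dimension by assuming that the data lie on or near a manifold.

Our lower bound builds on the hidden direction method of Diakonikolas, Kane, and Stewart (2017; 2018). Their instances do not apply directly, because a Gaussian is very dense near its center. We restrict them to a thin shell and then repair them so that a whole ball lies above the level.

The lower bounds hold in the two restricted models named above, and we do not claim that our algorithm belongs to either model. The constants in the exponents are large and we have not optimized them.

## Algorithm

We first define the problem and the parameters, and then describe the algorithm.

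We write $|x|$ for the Euclidean norm and $B(x,r)$ for the closed ball. The letter $G$ denotes a standard Gaussian vector, and $\phi$ is its density. All implicit constants are absolute. Running times count operations on real numbers. In a running time, $\widetilde O$ hides powers of $\log(n/\delta)$, where $\delta$ is the failure probability.

### Clustering via Level Set Estimation

The input is a set of $n$ independent samples from a density $f$, together with $\lambda,\sigma>0$ and $\gamma,\delta\in(0,1/2]$. We assume $N\ge2$.

**Definition 1** (Valid estimate)**.** *Let*
$$L^-=\{x: f\ge\lambda\text{ everywhere on }B(x,\sigma)\},\qquad L^+=\{x: f\ge(1-\gamma)\lambda\text{ somewhere on }B(x,\sigma)\}.$$
*A set $\widehat L$ is a valid estimate if $L^-\subseteq\widehat L\subseteq L^+$. A labeling of the sample is valid if every sample point in $L^-$ has a label, and every label names the component of $\widehat L$ that contains the point.*

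This includes the clustering guarantee of Chaudhuri and Dasgupta (2010) at the level $\lambda$. Indeed, let $A,A'$ be connected sets with $f\ge\lambda$ on their $\sigma$-neighborhoods. Suppose every path between them meets a set $S$ with $f<(1-\gamma)\lambda$ on its $\sigma$-neighborhood. Then $\widehat L$ contains $A$ and $A'$ and misses $S$, so they lie in two different path components. Our estimates are finite unions of closed balls or cubes, whose path components are their components.

We rescale so that $\sigma=\sqrt D$, which does not change $N$. Let $V$ be the volume of $B(0,\sqrt D)$. Then $\lambda=1/(NV)$, and Stirling's formula gives
$$\frac{(2\pi e)^{D/2}}{3\sqrt D}\le V\le(2\pi e)^{D/2}.\tag{1}$$

### Parameters

For $K\ge2$ define
$$\Lambda(K,D)=\min\Big\{D,\ \min_{t=1,2,\dots}t\big(\ln(1+D/t)+K^{1/t}\big)\Big\}.$$

**Lemma 2.** *We have $\Lambda(K^2,D)\le2\Lambda(K,D)$. With $\theta=16+D/\ln K$,*
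$$\Lambda(K,D)=\Theta\Big(\min\Big\{D,\ \ln(1+D)+\ln K\cdot\frac{\ln\theta}{\ln\ln\theta}\Big\}\Big).$$

*Proof.* For the first claim, replace $t$ by $2t$. For the second, let $t_*=\ln K/\ln\ln\theta\le\ln K$.

The choice $t=\lceil t_*\rceil$ gives $K^{1/t}\le\ln\theta$ and $D/t\le\theta\ln\ln\theta$. Its value is $O(\ln(1+D))$ if $t=1$, and $O(t_*\ln\theta)$ otherwise.

Conversely, $t\ln(1+D/t)$ increases with $t$, so it is at least $\ln(1+D)$. The function $tK^{1/t}$ decreases on $(0,\ln K]$ and is always at least $e\ln K$. Thus the value is at least $t_*\ln\theta$ when $t\le t_*$. When $t\ge t_*$, it is at least $t_*(\ln(1+D/\ln K)+e)=\Omega(t_*\ln\theta)$. □

For the algorithm, set $K=N/\gamma\ge4$ and $\Lambda=\Lambda(K,D)\ge1$. We assume, for a sufficiently large constant $C$, that
$$n\ge N\gamma^{-2}e^{C\Lambda}\ln^C(N/\delta).\tag{2}$$

If $\Lambda>D/2000$, a grid will suffice. Otherwise let $t_0$ attain the inner minimum in $\Lambda$, and set
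$$t=8t_0,\qquad R=18\sqrt\Lambda,\qquad r^2=D-3R^2,\qquad m=\lceil e^{C_0\Lambda}\ln(2/\delta)\rceil,\qquad k=m\lambda v_Dr^D.$$
Here $C_0$ is a large constant, chosen before $C$. Each of $t_0$, $\ln K$ and $\ln D$ is at most $\Lambda$. Since $3R^2\le D/2$,
$$\frac km=\frac1N\Big(1-\frac{3R^2}D\Big)^{D/2}\ge\frac{e^{-3R^2}}N.\tag{3}$$
Also, $\Lambda/t_0\ge K^{1/t_0}$ implies $(2\Lambda/t_0)^{t_0}\ge\max\{K,\Lambda\}$. As $R^2/t\ge40\Lambda/t_0$, we get
$$(R^2/t)^t\ge20^8K^2\Lambda\ge192R^2/\gamma^2.\tag{4}$$

Let $\mathcal H$ be the space of homogeneous polynomials of degree $t$ on $\mathbb R^D$, with norm $\|p\|^2=\mathbb E\,p(G)^2$. Its dimension $M$ satisfies $M\le(e(1+D/t))^t\le e^{8\Lambda}$. For a unit vector $v$, the polynomial $\langle\cdot,v\rangle^t$ has squared norm $(2t-1)!!\le t^t$.

### Near Linear Time DBSCAN with Shifted Centers

Both components use the following filter. It lowers the weights of vectors until their moments are bounded by a multiple of the Gaussian moments.

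**Algorithm 1** Filter

1: **Inputs:** $u_1,\dots,u_s\in\mathbb R^D$ and $\kappa>0$
2: Set $w_i\leftarrow1$ for all $i$. Write $W=\sum_iw_i$ for the current total weight.
3: While some $p\in\mathcal H$ has $\sum_iw_ip(u_i)^2>\kappa W\|p\|^2$: let $\tau=\max_{i:w_i>0}p(u_i)^2$, and set $w_i\leftarrow w_i(1-p(u_i)^2/\tau)$ for all $i$.
4: Return $w$.

**Lemma 3.** *Algorithm 1 takes time $(sMDt)^{O(1)}$, and its output $w\in[0,1]^s$ has the following properties.*

1. *For every unit vector $v$, $\sum_iw_i\langle u_i,v\rangle^{2t}\le\kappa Wt^t$.*
2. *Suppose a set $S$ of indices satisfies $\sum_{i\in S}p(u_i)^2\le b\|p\|^2$ for all $p\in\mathcal H$. If $0<F\le|S|$ and $\frac b\kappa\ln\frac{es}F\le|S|-F$, then $\sum_{i\in S}w_i\ge F$.*

*Proof.* Every iteration sets a positive weight to zero, so there are at most $s$ iterations. The loop condition asks for a negative direction of an explicit quadratic form in $M$ variables, which symmetric Gaussian elimination finds if one exists. The first property follows from the stopping condition.

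Suppose an iteration lowers the total weight from $W$ to $W'$. Then $W-W'>\kappa W\|p\|^2/\tau$, while $S$ loses at most $b\|p\|^2/\tau\le\frac b\kappa\cdot\frac{W-W'}W$. Sum the ratios $(W-W')/W$ over the iterations that begin with $W\ge F$. The last ratio is at most $1$, and each other one is at most $\ln(W/W')$. So the sum is at most $\ln(es/F)$. After these iterations $S$ still has weight at least $F$. In particular $W\ge F$, so there are no further iterations. □

The next algorithm constructs the core points. Unlike those of DBSCAN, they need not be sample points.

**Algorithm 2** Core Point Set Construction via Mean Shift

1: **Inputs:** three independent samples $(X_i)$, $(X'_j)$, $(X''_j)$, each of size $m$
2: **//Shift the points:**
3: Run Algorithm 1 on the $m^2$ vectors $X_i-X'_j$ with $\kappa_1=2^{t+4}N$. Call the weights $w_{ij}$.
4: For each $i$ with $\sum_jw_{ij}>0$, form the candidate $y_i=\sum_jw_{ij}X'_j\big/\sum_jw_{ij}$.
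5: **//Count neighbors:**
6: For each candidate $y$, run Algorithm 1 with $\kappa_2=48R^2/\gamma$ on the vectors $X''_j-y$ of length at most $r$. Put $y$ in $\mathcal C$ if the remaining weight is at least $(1-\gamma/2)k$.
7: Return $\mathcal C$.

For labeling we use the following near neighbor structure (Har-Peled, Indyk, and Motwani 2012). Given at most $m$ points of $\mathbb R^D$ and a radius $R$, it is built in time $(mD)^{O(1)}$ and answers a query in time $D\log^{O(1)}m$. If a stored point is within $R/2$ of a fixed query, then with probability at least $1/2$ it returns a stored point within $R$.

**Algorithm 3** Near Linear Time Level Set Estimation

1: **Inputs:** $n$ samples and $\lambda,\sigma,\gamma,\delta$
2: **//If $\Lambda>D/2000$:**
3: Round each point down to $\mathbb Z^D$. Call a unit cell core if it holds at least $(1-\gamma/2)\lambda n$ points.
4: Let $\widehat L$ be the union of the closed core cells. Join cells that touch, and label each point of a core cell by its component.
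5: **//Otherwise:**
6: Run Algorithm 2 on $3m$ of the samples. Let $\widehat L=\bigcup_{y\in\mathcal C}B(y,R)$, and join balls that meet.
7: Build $\lceil\log_2(2n/\delta)\rceil$ independent near neighbor structures on $\mathcal C$. If one of them returns a core point within $R$ of a sample point, label the sample point by the component of that core point.
8: Return $\widehat L$, its components and the labels.

Line 3 is the core construction of Esfandiari, Mirrokni, and Zhong (2021).

**Theorem 4** (Running time of Algorithm 3)**.** *Under (2), Algorithm 3 takes time $\widetilde O(nD)$.*

*Proof.* In the first case, sorting finds the core cells. There are at most $2/\lambda=2NV$ of them, and each touches fewer than $3^D$ other cells. By (1) and $D<2000\Lambda$, this gives $Ne^{O(\Lambda)}\le n$ lookups.

In the second case, line 6 and the construction of each structure take time $(mMDt)^{O(1)}$. This is at most $n$ when $C$ is large compared with $C_0$. Each sample point is then labeled in time $\widetilde O(D)$. □

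## Theoretical Analysis of the Estimator

### Moments of the Uniform Distribution on a Ball

**Lemma 5.** *Let $Z,Z'$ be independent and uniform on $B(0,a)$, where $a\le\sqrt D$. For every $p\in\mathcal H$, unit vector $v$ and $s>0$,*
$$\mathbb E\,p(Z)^2\le\|p\|^2,\qquad\mathbb E\,p(Z-Z')^2\le2^t\|p\|^2,\qquad\Pr[\langle Z,v\rangle>s]\le e^{-s^2/2}.$$

*Proof.* The odd moments of $\langle Z,v\rangle$ vanish, and
$$\mathbb E\langle Z,v\rangle^{2j}=\frac{a^{2j}(2j-1)!!}{(D+2)(D+4)\cdots(D+2j)}\le\mathbb E\langle G,v\rangle^{2j}.$$
This gives the tail bound through the moment generating function. It also gives the other two bounds for $p=\langle\cdot,v\rangle^t$. For any rotation invariant vector $U$, homogeneity gives $\mathbb E\,p(U)^2=\|p\|^2\,\mathbb E|U|^{2t}/\mathbb E|G|^{2t}$. So the bounds for one nonzero $p$ imply the bounds for all. □

**Lemma 6.** *Let $u_1,\dots,u_s$ be i.i.d., with $|u_i|\le2\sqrt D$ and $\mathbb E\,p(u_i)^2\le b\|p\|^2$ for all $p\in\mathcal H$. Except with probability $2M^2\exp(-sb^2/(2\cdot16^tM^4))$, we have $\sum_ip(u_i)^2\le2bs\|p\|^2$ for all $p\in\mathcal H$.*

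*Proof.* Let $p_1,\dots,p_M$ be an orthonormal basis. The polynomial $\sum_jp_j(u)^2$ is rotation invariant and homogeneous, and its Gaussian mean is $M$. So it equals $M|u|^{2t}/\mathbb E|G|^{2t}$, which is at most $4^tM$ when $|u|\le2\sqrt D$.

Apply Hoeffding's inequality to each entry of the matrix $\big(\frac1s\sum_ip_j(u_i)p_l(u_i)\big)_{j,l}$. Except with the stated probability, all entries are within $b/M$ of their means. The error then has operator norm at most $b$. □

### Correctness of the Core Point Set

For the next three lemmas, assume $\Lambda\le D/2000$. Let $\mathcal N$ be a maximal subset of $L^-$ with pairwise distances greater than $\sqrt\Lambda$. The balls of radius $1/2$ around its points are disjoint, and each has mass at least $(2\sqrt D)^{-D}/N$. Hence $|\mathcal N|\le N(2\sqrt D)^D$.

Call an event *rare* if its probability is at most $e^{C_1\Lambda}\exp(-me^{-C_1\Lambda})$, where $C_1$ is a suitable constant independent of $C_0$. The quantities $N$, $1/\gamma$, $M$, $16^t$ and $m/k$ are all $e^{O(\Lambda)}$. Therefore each use below of Lemma 6 or Hoeffding's inequality fails only on a rare event. We discard $O(m(|\mathcal N|+1))$ rare events in all. Since $\ln(|\mathcal N|+1)\le e^{O(\Lambda)}$, their total probability is at most $\delta/2$ when $C_0$ is large. Lemmas 7–9 hold outside these events.

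We first show that the mean shift step finds the center of every dense ball.

**Lemma 7.** *Every point of $L^-$ is within $R/2$ of a candidate.*

*Proof.* It suffices to find a candidate within $8\sqrt\Lambda$ of each $x\in\mathcal N$. Fix such an $x$. The density $f$ is a mixture in which the uniform distribution on $B(x,\sqrt D)$ has weight $1/N$. Let $g=\lceil m/(3N)\rceil$. Outside rare events, each of the first two samples has at least $g$ points from this component. Let $A$ and $A'$ index the first $g$ of them in the two samples.

The set $A\times A'$ splits into $g$ perfect matchings, and the differences along each matching are i.i.d. By Lemmas 5 and 6, outside rare events, all $p\in\mathcal H$ satisfy
$$\sum_{i\in A,\,j\in A'}p(X_i-X'_j)^2\le2^{t+1}g^2\|p\|^2,\qquad\sum_{i\in A}p(X_i-x)^2\le2g\|p\|^2.\tag{5}$$
Apply Lemma 3 with $S=A\times A'$ and $F=g^2/2$. Its condition holds because
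$$\frac{2^{t+1}g^2}{\kappa_1}\ln\frac{2em^2}{g^2}\le\frac{g^2}{8N}\ln(18eN^2)\le\frac{g^2}2.$$
So the row sums $a_i=\sum_jw_{ij}$ satisfy $\sum_{i\in A}a_i\ge g^2/2$, and hence $\sum_{i\in A}a_i^2\ge g^3/4$.

Put $h_j=\sum_{i\in A}w_{ij}$, and for $i\in A$ put $c_i=\sum_{j:h_j>0}w_{ij}^2/h_j$. As $w_{ij}\le1$, we have $\sum_{i\in A}c_i\le m$. Therefore some $i^*\in A$ has
$$a_{i^*}>0\qquad\text{and}\qquad c_{i^*}/a_{i^*}^2\le4m/g^3.$$

Let $v$ be any unit vector. Write $X'_j-x=(X'_j-X_i)+(X_i-x)$. Lemma 3 bounds the moments of the first term and (5) those of the second, so
$$\sum_jh_j\langle X'_j-x,v\rangle^{2t}\le2^{2t-1}\big(\kappa_1m^2+2gm\big)t^t\le16Nm^2(8t)^t.$$
By Jensen's inequality and then the Cauchy–Schwarz inequality,
$$\langle y_{i^*}-x,v\rangle^{2t}\le\Big(\sum_j\frac{w_{i^*j}}{a_{i^*}}|\langle X'_j-x,v\rangle|^t\Big)^2\le\frac{c_{i^*}}{a_{i^*}^2}\sum_jh_j\langle X'_j-x,v\rangle^{2t}\le64N\Big(\frac mg\Big)^3(8t)^t.$$
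We have $64N(m/g)^3\le1728N^4\le K^8$. Since $v$ was arbitrary,
$$|y_{i^*}-x|^2\le8tK^{8/t}=64t_0K^{1/t_0}\le64\Lambda.\qquad\square$$

The radius $r$ was chosen for the following reason. Suppose $|x-y|\le R$ and $z\in B(y,r)\setminus B(x,\sqrt D)$. Then $D<|z-x|^2\le D-2R^2+2\langle z-y,y-x\rangle$. Consequently
$$\langle z-y,v\rangle>R,\qquad\text{where }v=\frac{y-x}{|y-x|}.\tag{6}$$

**Lemma 8.** *Every candidate within $R$ of a point of $L^-$ is a core point.*

*Proof.* Condition on the first two samples, which fixes the candidates. For such a candidate $y$, choose one $x\in L^-$ with $|x-y|\le R$, and let $E=B(y,r)\cap B(x,\sqrt D)$. By (6) and Lemma 5, $E$ misses at most a fraction $e^{-R^2/2}\le\gamma/8$ of $B(y,r)$.

Since $f\ge\lambda\mathbf 1_E$, we may treat $\lambda\mathbf 1_E$ as a mixture component. Its weight is at least $(1-\gamma/8)k/m$. Let $S$ index the points of the third sample drawn from it. Outside a rare event, $|S|\ge(1-\gamma/4)k$.

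Put $u_j=X''_j-y$ for $j\in S$ and $u_j=0$ otherwise. Lemma 5 gives $\mathbb E\,p(u_j)^2\le(k/m)\|p\|^2$. By Lemma 6, outside a rare event, $\sum_{j\in S}p(u_j)^2\le2k\|p\|^2$ for all $p\in\mathcal H$. With $F=(1-\gamma/2)k$, inequality (3) gives
$$\frac{2k}{\kappa_2}\ln\frac{em}F\le\frac{2k}{\kappa_2}\big(3R^2+\ln(2eN)\big)\le\frac{12kR^2}{\kappa_2}=\frac{\gamma k}4\le|S|-F.$$
By Lemma 3, the remaining weight is at least $F$. □

**Lemma 9.** *If $y$ is a core point, then $B(y,R)\subseteq L^+$.*

*Proof.* Again fix the candidates. Suppose $B(y,R)\not\subseteq L^+$, and choose one $x\in B(y,R)\setminus L^+$. Then $f<(1-\gamma)\lambda$ on $E=B(y,r)\cap B(x,\sqrt D)$. Outside a rare event, $E$ holds at most $(1-3\gamma/4)k$ points of the third sample.

Let $W$ be the weight that the filter leaves for $y$. By (6), Lemma 3 and (4), the weight outside $E$ is at most $\kappa_2W(t/R^2)^t\le\gamma W/4$. Thus $(1-\gamma/4)W\le(1-3\gamma/4)k$. This gives $W<(1-\gamma/2)k$, so $y$ is not a core point. □

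It remains to treat the grid.

**Lemma 10.** *If $\Lambda>D/2000$ and (2) holds, then the union of the closed core cells is a valid estimate with probability at least $1-\delta$.*

*Proof.* At most $1/\lambda$ cells have mass at least $\lambda$. The cells of mass at most $(1-\gamma)\lambda$ can be packed greedily into at most $1+4/\lambda$ groups, each of mass at most $(1-\gamma)\lambda$. By Chernoff bounds, except with probability $(6/\lambda)\exp(-\gamma^2\lambda n/8)$, every cell of the first kind is core and no group contains a core cell. By (1) and (2), this probability is at most $\delta$.

A closed cell has diameter $\sqrt D=\sigma$. If it meets $L^-$, its mass is at least $\lambda$. If it is not contained in $L^+$, its mass is at most $(1-\gamma)\lambda$. □

**Theorem 11.** *There is an absolute constant $C$ with the following property. Let $f$ be any density on $\mathbb R^D$, and let*
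$$n\ge N\gamma^{-2}\,e^{C\Lambda(N/\gamma,\,D)}\ln^C(N/\delta).$$
*Then Algorithm 3 runs in $\widetilde O(nD)$ time. With probability at least $1-\delta$, it returns a valid estimate, its connected components and a valid labeling.*

*Proof.* Theorem 4 gives the running time, and Lemma 10 settles the first case. In the second case, Lemmas 7 and 8 put a core point within $R/2$ of every point of $L^-$, and Lemma 9 gives $\widehat L\subseteq L^+$. Except with probability $\delta/2$, line 7 then labels every sample point in $L^-$. A labeled point lies in the ball of the core point that supplied its label. □

**Remark 12.** *Theorem 11 also gives the usual Hausdorff rate. Let $L=\{f\ge\lambda\}$ lie in the interior of the support. Assume the $\beta$-regularity conditions of Esfandiari, Mirrokni, and Zhong (2021), in which $\lambda-f(x)$ lies between $c_1d(x,L)^\beta$ and $c_2d(x,L)^\beta$ for $x\notin L$ near the level. For small $\sigma$, run the algorithm at the level $\lambda'=\lambda-c_2\sigma^\beta$ with $\gamma=c_2\sigma^\beta/\lambda'$. Then $L\subseteq\widehat L$, and the Hausdorff error is at most $(1+(2c_2/c_1)^{1/\beta})\sigma$. Since $\Lambda\le D$, this is the rate $\widetilde O(n^{-1/(2\beta+D)})$ for fixed $D$.*

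**Cluster tree estimation.** Robust single linkage treats all levels at once and is not told $\sigma$. We can do the same at polynomial cost.

**Corollary 13.** *Given only $N\ge2$, $\gamma$ and $\delta$, one can compute a nested family $(\widehat L(\lambda))_{\lambda>0}$ and its components using $(Ne^{\Lambda}\gamma^{-1}\ln(2/\delta))^{O(1)}$ samples and time. With probability at least $1-\delta$, the set $\widehat L(\lambda)$ is a valid estimate for every pair $(\lambda,\sigma)$ with $\lambda v_D\sigma^D\ge1/N$.*

*Proof.* For $j\in\mathbb Z$, let $\lambda_j=(1-\gamma/2)^{-j}$, and define $\sigma_j$ by $\lambda_jv_D\sigma_j^D=1/(2N)$. Call $j$ active if $f\ge\lambda_j$ on some ball of radius $\sigma_j$. We have $\sum_j(\lambda_j-\lambda_{j-1})\operatorname{vol}\{f\ge\lambda_j\}\le1$, so at most $4N/\gamma$ indices are active.

For an active $j$, two samples are at a distance in $[\sigma_j/2,2\sigma_j]$ with probability at least $(2N)^{-2}(1-2^{-D})\ge1/(8N^2)$. Draw $\lceil8N^2\ln(8N/(\gamma\delta))\rceil$ pairs, and list every $j$ whose interval contains one of the observed distances. Each pair contributes $O(D/\gamma)$ indices. Except with probability $\delta/2$, all active indices are listed.

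For each listed $j$, apply Theorem 11 to $(\lambda_j,\sigma_j,\gamma/2)$ on fresh samples, with total failure probability $\delta/2$. Call the result $\widehat L_j$. For unlisted $j$, the empty set is a valid $\widehat L_j$. For $\lambda\in[\lambda_j,\lambda_{j+1})$, put $\widehat L(\lambda)=\bigcup_{i\ge j}\widehat L_i$. This is valid because $\lambda_j\le\lambda$, and because $\sigma_i\le\sigma$ and $(1-\gamma/2)\lambda_i\ge(1-\gamma)\lambda$ for all $i\ge j$. Components are found by testing pairs of balls or cubes for intersection. Lemma 2 bounds the cost. □

## Lower Bounds for Efficient Algorithms

We use the statistical query model of Kearns (1998), in the form given by Feldman et al. (2017).

**Definition 14.** *Given a function $\varphi:\mathbb R^D\to[0,1]$ with mean $P=\int\varphi f$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{P(1-P)/n}\}$ of $P$. A statistical query algorithm sees $f$ only through adaptive queries to this oracle.*

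Thus $n$ plays the role of the sample size, and the number of queries plays the role of time.

### Parameters Used in the Lower Bounds

Let $\rho_0$ be a sufficiently large constant. Assume $D\ge200\rho_0$ and $N\ge(\ln D)^{200}$. In this section $\gamma=1/2$ and $\Lambda=\Lambda(N,D)$. By Lemma 2, this is within a factor $2$ of the exponent in Theorem 11.

We now let $t$ be the largest integer with $t\le D/\rho_0$ and $(\ln(D/t))^t\le N$. Then $t\ge200$. Put
$$\rho=\frac Dt,\qquad\mu^2=\frac{t\ln\rho}{100},\qquad\alpha=\Big(\frac{5\mu}{\sqrt t}\Big)^{-t}=\Big(\frac{\ln\rho}4\Big)^{-t/2},\qquad n_0=Ne^{\mu^2/200}.$$
As $\rho\ge\rho_0$, the number $\mu$ exceeds any constant we need, and
$$t\le\mu^2\le D\le e^{\mu^2},\qquad1/\alpha\le e^{\mu^2/8},\qquad\alpha N\ge(4\ln\rho)^{t/2}\ge2\mu^2.\tag{7}$$
By the maximality of $t$, either $D<\rho_0(t+1)$ or $N^{1/(t+1)}<\ln\rho$. In both cases the definition of $\Lambda$ gives
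$$\Lambda=O(\mu^2).\tag{8}$$

### Hiding a Dense Ball

The first step hides a shifted Gaussian from the low moments in one dimension. Diakonikolas, Kane, and Stewart (2018) prove a statement of this kind. We use a duality argument in the manner of Diakonikolas et al. (2021).

**Lemma 15.** *There is a function $\chi:\mathbb R\to\mathbb R$ with $1+\chi(s)\ge\alpha e^{\mu s-\mu^2/2}$ for all $s$, such that, under the standard Gaussian measure, $\|\chi\|_2\le2e^{\mu^2/2}$ and $\chi$ is orthogonal to all polynomials of degree less than $t$.*

*Proof.* Let $p$ have degree less than $t$, and let $G_1$ be standard normal. The $j$th normalized Hermite polynomial has mean $\mu^j/\sqrt{j!}$ at $G_1+\mu$. Hence
$$|\mathbb E\,p(G_1+\mu)|\le\Big(\sum_{j<t}\frac{\mu^{2j}}{j!}\Big)^{1/2}\|p\|_2\le(e\mu^2/t)^{t/2}\|p\|_2.$$
Gaussian hypercontractivity gives $\|p\|_4\le3^{t/2}\|p\|_2$ (O'Donnell 2014). By Hölder's inequality, $\|p\|_2\le3^t\|p\|_1$. Since $9e<25$, we get $|\mathbb E\,p(G_1+\mu)|\le\|p\|_1/\alpha$.

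By the Hahn–Banach theorem, there is a function $b$ with $|b|\le1/\alpha$ and $\mathbb E[b(G_1)p(G_1)]=\mathbb E\,p(G_1+\mu)$ for all such $p$. The function $\chi(s)=\alpha(e^{\mu s-\mu^2/2}-b(s))$ has the three properties. □

**Lemma 16.** *There are a density $f_0<\lambda/2$, a finite set $\Omega$ with $|\Omega|\ge N\exp(t\rho^{0.9}/5)$, and densities $f_\omega$ and $\bar f_\omega=f_0(1+\psi_\omega)$ for $\omega\in\Omega$, with the following properties.*

1. *$f_\omega\ge\lambda$ on some ball of radius $\sqrt D$.*
2. *$\|f_\omega-\bar f_\omega\|_1\le1/(100n_0)$.*
3. *The Gram matrix $\Gamma$ of the $\psi_\omega$ in $L^2(f_0)$ satisfies $n_0\Gamma\preceq Q$. Here $Q$ has diagonal entries at most $e^{3\mu^2}$, and its other entries have absolute value at most $e^{-\mu^2}$.*

*Proof.* **The null density.** Let $\Sigma$ be the shell $\{z:D+\mu^2/2\le|z|^2\le D+2\mu^2\}$, and let
$$h(z)=\frac\lambda\alpha\,e^{(D-|z|^2)/2}\,\mathbf 1_\Sigma(z).$$
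By (7), $h\le\lambda e^{-\mu^2/8}<\lambda/2$. By (1) and (7), $h\le a\phi$ with $a=e^{\mu^2}/N$. Substituting $s=|z|^2$ and using $(s/D)^{D/2}\le e^{(s-D)/2}$, we get
$$\int h=\frac{\lambda V}{2\alpha}\int_{D+\mu^2/2}^{D+2\mu^2}e^{(D-s)/2}(s/D)^{D/2-1}\,ds\le\frac{\mu^2}{\alpha N}.$$

Let $J=\lfloor\alpha N/(2\mu^2)\rfloor\ge1$. Choose $o_1,\dots,o_J$ so that the balls $B(o_j,3\sqrt D)$ are disjoint. Let $u$ be the uniform density on a set of volume $4/\lambda$ that misses these balls. Put
$$f_0(z)=\sum_jh(z-o_j)+\pi_0u(z),$$
where $\pi_0\in[1/2,1]$ makes the total mass one. Then $f_0<\lambda/2$.

**The directions.** Let $\eta=\rho^{-1/20}$, so that $\eta^t=e^{-5\mu^2}$. Two random unit vectors have inner product above $\eta$ in absolute value with probability at most $2e^{-D\eta^2/2}$. So there is a set $\mathcal V$ of $\lfloor\exp(t\rho^{0.9}/4)\rfloor$ unit vectors with pairwise inner products in $[-\eta,\eta]$. The set $\Omega=\{1,\dots,J\}\times\mathcal V$ has the stated size.

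Write $\chi_v(z)=\chi(\langle z,v\rangle)$. The Hermite expansion of $\chi$ starts at degree $t$ or later, so for distinct $v,v'\in\mathcal V$,
$$|\mathbb E\,\chi_v(G)\chi_{v'}(G)|\le\eta^t\|\chi\|_2^2\le4e^{-4\mu^2}.\tag{9}$$
By rotation invariance, $\xi=\int h\chi_v$ does not depend on $v$. Averaging over $\mathcal V$ and using $h\le a\phi$ and $|\mathcal V|\ge\eta^{-t}$, we find
$$|\xi|\le a\,\mathbb E\Big|\frac1{|\mathcal V|}\sum_v\chi_v(G)\Big|\le a\|\chi\|_2\sqrt{2\eta^t}\le\frac{3e^{-\mu^2}}N.\tag{10}$$
For $\omega=(j,v)$, define $\bar f_\omega(z)=f_0(z)+(h\chi_v)(z-o_j)-\xi u(z)$. This is a density, because $1+\chi\ge0$ and $|\xi|\le1/4$.

**The Gram matrix.** For any coefficients $c_\omega$,
$$\int f_0\Big(\sum_\omega c_\omega\psi_\omega\Big)^2\le a\sum_j\mathbb E\Big(\sum_vc_{j,v}\chi_v(G)\Big)^2+2\xi^2\Big(\sum_\omega c_\omega\Big)^2.$$
Let $Q$ be $n_0$ times the matrix of the quadratic form on the right. By (9) and (10), its diagonal entries are at most $e^{\mu^2/200}(4e^{2\mu^2}+18)$. Its other entries have absolute value at most $e^{\mu^2/200}(4e^{-3\mu^2}+18e^{-2\mu^2})$. This proves the third property.

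**The dense ball.** Translate $o_j$ to the origin and let $B_\omega=B(\mu v,\sqrt D)$. On $B_\omega\cap\Sigma$, Lemma 15 gives
$$\bar f_\omega(z)\ge\lambda e^{(D-|z|^2)/2+\mu\langle z,v\rangle-\mu^2/2}=\lambda e^{(D-|z-\mu v|^2)/2}\ge\lambda.$$
A uniform point $\mu v+Z$ of $B_\omega$ lies in $\Sigma$ whenever $|\langle Z,v\rangle|\le\mu/8$ and $|Z|^2\ge D-\mu^2/4$. By Lemma 5, the fraction of $B_\omega$ outside $\Sigma$ is at most $2e^{-\mu^2/128}+e^{-\mu^2/8}$.

Raising $\bar f_\omega$ to $\lambda$ on that part adds a mass $\zeta\le3e^{-\mu^2/128}/N$. Put $f_\omega=\max\{\bar f_\omega,\lambda\mathbf 1_{B_\omega}\}-\zeta u$. This is a density with the first property, and $\|f_\omega-\bar f_\omega\|_1=2\zeta\le1/(100n_0)$. □

### Statistical Queries and Low-Degree Tests

**Theorem 17.** *There are absolute constants $c,D_0>0$ with the following property. Let $D\ge D_0$, $N\ge(\ln D)^{200}$ and $n\le Ne^{c\Lambda(N,D)}$. Suppose an algorithm with access to $\mathrm{VSTAT}(n)$ returns, for every density, a valid estimate for $\gamma=1/2$ with probability at least $2/3$. Then it makes at least*
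$$N\exp\big(c\,(\Lambda(N,D)+D^{0.9})\big)$$
*queries in the worst case.*

*Proof.* By (8), we may choose $c$ so that $n\le n_0$. A valid estimate is empty for $f_0$ and nonempty for every $f_\omega$.

Fix a query $\varphi$, with means $P_0$ under $f_0$ and $P_\omega$ under $f_\omega$. Let $S$ be the set of $\omega$ for which $P_0$ is not a permitted answer. For $\omega\in S$, the gap $d_\omega=|P_\omega-P_0|$ satisfies $d_\omega>1/n$ and $P_\omega(1-P_\omega)<nd_\omega^2$. Hence
$$P_0(1-P_0)\le P_\omega(1-P_\omega)+d_\omega\le2nd_\omega^2.$$
Let $\bar\varphi=\varphi-P_0$, and take norms and inner products in $L^2(f_0)$. Then $\|\bar\varphi\|^2\le P_0(1-P_0)$. By the second property in Lemma 16,
$$|\langle\bar\varphi,\psi_\omega\rangle|\ge d_\omega/2\ge\|\bar\varphi\|/\sqrt{8n}.$$
If $S$ is nonempty, the first inequality shows $\|\bar\varphi\|>0$. Sum over $S$ with the appropriate signs and apply the Cauchy–Schwarz inequality. By the third property,
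$$\frac{|S|^2}{8n}\le\Big\|\sum_{\omega\in S}\pm\psi_\omega\Big\|^2\le\frac{|S|e^{3\mu^2}+|S|^2e^{-\mu^2}}{n_0}.$$
Thus $|S|\le16e^{3\mu^2}$.

Let the oracle answer $P_0$ whenever this is permitted. Under $f_0$, the algorithm returns the empty set with probability at least $2/3$. Suppose it makes at most $q$ queries. For each value of its random seed, the run under $f_\omega$ is the same as under $f_0$ for all but $16qe^{3\mu^2}$ values of $\omega$. Taking $\omega$ uniform, correctness forces $16qe^{3\mu^2}/|\Omega|\ge1/3$. Therefore $q\ge N\exp(t\rho^{0.9}/6)$. Finally, $t\rho^{0.9}\ge D^{0.9}$, and $t\rho^{0.9}\ge\mu^2=\Omega(\Lambda)$. □

A statistical query looks at one sample at a time, whereas DBSCAN and Algorithm 2 compare pairs. The same instances also defeat statistics built from many samples jointly. We state this using the samplewise degree of Brennan et al. (2021).

**Theorem 18.** *Let $D,N,n$ be as in Theorem 17. Let $\mathbb P_0$ be the law of $n$ samples from $f_0$. The law of $n$ samples from $f_\omega$, with $\omega$ uniform, is within total variation distance $0.01$ of a law $\mathbb P_1$ with the following property. If $T$ is a sum of functions in $L^2(\mathbb P_0)$, each depending on at most $2+(D/\ln N)^{0.8}$ samples, then*
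$$|\mathbb E_1T-\mathbb E_0T|\le0.01\sqrt{\operatorname{Var}_0T}.$$

*Proof.* Define $\mathbb P_1$ using $\bar f_\omega$ in place of $f_\omega$. The second property in Lemma 16 bounds the distance. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is
$$\sum_{A\subseteq\{1,\dots,n\}}\mathbb E_\omega\prod_{i\in A}\psi_\omega(X_i).$$
Let $s=\lfloor2+(D/\ln N)^{0.8}\rfloor$. Each $\psi_\omega$ has mean zero under $f_0$. So the terms are orthogonal, and those with $|A|>s$ are orthogonal to $T$. Therefore
$$|\mathbb E_1T-\mathbb E_0T|^2\le\operatorname{Var}_0T\cdot\sum_{j=1}^s\binom nj\,\mathbb E_{\omega,\omega'}\big[\Gamma_{\omega\omega'}^j\big].$$
Entrywise powers preserve the ordering $0\preceq n\Gamma\preceq Q$. So the sum is at most
$$\sum_{j=1}^s\frac1{j!}\,\mathbb E_{\omega,\omega'}\big[Q_{\omega\omega'}^j\big]\le2e^{-\mu^2}+\frac{2e^{3\mu^2s}}{|\Omega|}.$$
Since $t\le\ln N$, we have $s\le2\rho^{0.8}$, and so $3\mu^2s\le t\rho^{0.9}/10$. The last display is then at most $10^{-4}$. □
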